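# Absolute Continuity of the Stationary Covariance Matrix of a Fast Sampled State Estimator with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measurements are dropped by a two-state Markov channel, the covariance matrix of the Kalman filter converges to a stationary distribution, which has been described as fractal and approximated by delta functions. This paper proves that, for every sufficiently short sampling period, this distribution has a density with respect to the Lebesgue measure on the symmetric $n\times n$ matrices. It is assumed that $n\ge2$, that the channel transition probabilities lie in $(0,1)$, that the measurement noise covariance is inversely proportional to the sampling period, and that the plant is controllable, observable and satisfies a Lie rank condition. These plant conditions are generic, and they hold for every single output plant whose output spectrum has degree $2n$. No arithmetic condition is imposed on the parameters. The density belongs to any prescribed $L^p$ with $p<\infty$ when the period is short enough. If the closed-loop decay rates are not all equal, an explicit order of Sobolev smoothness is also obtained. Both results extend to the pseudo-covariance matrix of a robust estimator under corresponding conditions. Consequently, the number of delta functions needed for accuracy $r$ is of exact order $r^{-n(n+1)/2}$. An explicit condition for singularity of the Kalman filter's distribution under slow sampling is also given.

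## I. Introduction

A state estimator that receives its data through a network has a random error covariance, since every lost packet changes the Riccati recursion [3]. Under controllability and observability, this covariance converges to a stationary distribution [4], [5], [7], whose tail is studied in [8]. Convergence also holds for the pseudo-covariance matrix (PCM) of the robust estimator in [2]. This distribution determines how often an accuracy requirement is met, so its nature is a basic question.

The available descriptions suggest a singular distribution. Fractal behavior of its support is exhibited in [7]. In [6], the distribution function is shown to be singular under a non-overlapping condition, and the overlapping case is related to difficult problems in measure theory and number theory. Indeed, for an unstable scalar plant without process noise and with independent losses, the inverse covariance is a Bernoulli convolution [9]. In [1], the limit values of the PCM are described as a countable set, and the distribution is approximated by delta functions. Conditions on the system for the validity of this approximation are left open there.

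The stationary distribution is a Furstenberg measure of a random matrix product, with Markov rather than independent factors. Absolutely continuous Furstenberg measures have been found for almost all parameters in certain families [10], for specially constructed sets of matrices [11]–[13], and under Diophantine or separation conditions [14], [15]. These results do not decide the question for the two prescribed real matrices of a given filter of order $n\ge 2$.

This paper decides it for fast sampling, where the overlaps are strongest. For $n\ge2$ and under a Lie rank condition, one random bit per step produces a joint density for all $n(n+1)/2$ distinct entries of the covariance. This holds for every short period and persists under small perturbations of the parameters. In particular, the countable description in [1] is not valid in general. For suitable plants of high order, the conditional mean squared error has a density with many continuous derivatives.

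Several known ideas enter the proofs. Regularity is derived from the action on cotangent directions in [16], and for volume preserving or nearly volume preserving random systems in [17]–[19]. Approximation by commutators is the Solovay–Kitaev method [20], which is applied to random walks in [21]. The use of a unitary representation to force the growth of matrix products goes back to [22]. The difficulty here is that Riccati maps contract volume. It is overcome by showing that, up to any prescribed polynomial resolution and time horizon, the loss process acts like a smooth noise whose bounds do not depend on that prescription.

Section II gives the model and preliminary results. Section III establishes existence and smoothness of the density, and Section IV treats singularity and delta functions. Examples and concluding remarks follow in Sections V and VI. The longer proofs are in the appendix.

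The following notation is used. $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ an operator or function space norm. PDM means positive definite matrix, and $\delta(P,P')=|\ln(P^{-1/2}P'P^{-1/2})|$ is the Riemannian distance between PDMs. $G$ is the real symplectic group of size $2n$, $\mathfrak g$ its Lie algebra, and $\mathcal K=G\cap O(2n)$. Moreover, $D=\dim G$ and $d=n(n+1)/2$. The symbol $\lesssim$ hides a constant independent of the sampling period.

## II. The Covariance Recursion and Some Preliminaries

Let $\gamma_k$ equal $1$ if the $k$-th measurement arrives and $0$ otherwise. Throughout, $\gamma_k$ is a stationary Markov chain with

$$\Pr(\gamma_k=1\mid\gamma_{k-1}=1)=\alpha,\qquad \Pr(\gamma_k=0\mid\gamma_{k-1}=0)=\beta,\qquad \alpha,\beta\in(0,1).$$

Its arrival probability is $\gamma_{st}=(1-\beta)/(2-\alpha-\beta)$. The recursion studied is

$$P_k=\left[(A_{\gamma_k}P_{k-1}A_{\gamma_k}^T+Q_{\gamma_k})^{-1}+\gamma_kS\right]^{-1},\tag{1}$$

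in which $A_0,A_1$ are invertible and $Q_0,Q_1,S$ are positive semidefinite. It is always assumed that $(A_1,Q_1^{1/2})$ is controllable and $(S^{1/2},A_1)$ is observable. The PCM recursion of [1], [2] has this form. The Kalman filter is the case $A_0=A_1$, $Q_0=Q_1$.

**Lemma 1** [4]. Recursion (1) has a PDM valued solution that is jointly stationary with $\gamma_k$. Every solution started from a PDM approaches it almost surely in the distance $\delta$.

The distribution of this stationary solution is denoted by $\nu$. Define the symplectic matrices

$$M_\gamma=\begin{bmatrix}I&0\\ \gamma S&I\end{bmatrix}\begin{bmatrix}A_\gamma&Q_\gamma A_\gamma^{-T}\\0&A_\gamma^{-T}\end{bmatrix},\qquad \gamma=0,1.$$

Given $H_0,H_1\in\mathfrak g$, the recursion is called *$\eta$-fast* if, for some $\tau\in(0,\eta]$,

$$|M_\gamma-I-\tau H_\gamma|\le\eta\tau,\qquad\gamma=0,1.\tag{2}$$

The *rank condition* means that $H_0$ and $H_1$ generate the Lie algebra $\mathfrak g$.

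The main example is the Kalman filter of a controllable and observable continuous time plant sampled with period $\tau$:

$$dx=Fx\,dt+dw,\quad \mathbf E(dw\,dw^T)=W\,dt,\quad y_k=Cx(k\tau)+v_k,\quad \mathrm{Cov}(v_k)=R/\tau>0.\tag{3}$$

Here $A_\gamma=e^{\tau F}$, $Q_\gamma=\int_0^\tau e^{tF}We^{tF^T}dt$ and $S=\tau C^TR^{-1}C$. For every $\eta>0$, this recursion is $\eta$-fast for all small $\tau$, with

$$H_\gamma=\begin{bmatrix}F&W\\ \gamma C^TR^{-1}C&-F^T\end{bmatrix}.$$

Let $\mathcal X$ be the compact $d$-dimensional manifold of Lagrangian subspaces of $\mathbb R^{2n}$. Identify a symmetric $P$ with the column space of $\left[\begin{smallmatrix}P\\ I\end{smallmatrix}\right]$. Recursion (1) is then the action of $M_{\gamma_k}$ on $\mathcal X$.

Tangent vectors at $x\in\mathcal X$ are quadratic forms on $x$. Cotangent vectors are therefore symmetric $2n\times2n$ matrices $\xi$ with range in $x$, and $g\in G$ maps $\xi$ to $g\xi g^T$. The norm $|\xi|$ defines a $\mathcal K$-invariant metric. In the coordinate $P$, its length element and normalized volume are

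$$|(I+P^2)^{-1/2}\,dP\,(I+P^2)^{-1/2}|,\qquad dx=c_n\det(I+P^2)^{-(n+1)/2}\,dP.\tag{4}$$

Let $\mathcal Z$ be the set of $z=(x,\xi)$ with $|\xi|=1$, and let $J(g,x)$ be the Jacobian of $g$ at $x$. Let $\bar g_x$ be the restriction $g|_x$, rescaled to have determinant of modulus one. Define

$$a(g,z)=|g\xi g^T|,\qquad \bar a(g,z)=|\bar g_x\xi\bar g_x^T|,\qquad gz=\big(gx,\ g\xi g^T/a(g,z)\big).$$

Each of $J,a,\bar a$ is a smooth positive *cocycle*, that is, a function satisfying $b(gh,z)=b(g,hz)b(h,z)$.

A density $f$ on $\mathcal X$ is transported by $g$ to $T_gf=J(g^{-1},\cdot)\,f\circ g^{-1}$. The related operator $U_gf=J(g^{-1},\cdot)^{1/2}f\circ g^{-1}$ is unitary on $L^2(\mathcal X)$. Let $\Delta$ be the Laplacian and $\Lambda=(I-\Delta)^{1/2}$. The Sobolev space $\mathcal H^\sigma$ has norm $\|\Lambda^\sigma f\|_2$. The *essential norm* of an operator is its distance to the compact operators.

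**Lemma 2** [23], [24]. Each smooth function $\phi$ on $\mathcal Z$ is the principal symbol of an order zero pseudo-differential operator $\mathrm{Op}(\phi)$, whose essential norm on $L^2$ is $\sup|\phi|$. Modulo compact operators, $\mathrm{Op}$ preserves sums, products and adjoints, agrees with multiplication when $\phi$ depends only on $x$, and satisfies

$$U_g\mathrm{Op}(\phi)U_g^*=\mathrm{Op}(\phi\circ g^{-1}),\qquad \Lambda^\sigma U_g\Lambda^{-\sigma}=U_g\mathrm{Op}\big(a(g,\cdot)^\sigma\big).$$

## III. Absolute Continuity of the Stationary Distribution

The main result is the following.

**Theorem 1.** Assume $n\ge2$ and the rank condition. For every $\alpha,\beta\in(0,1)$ and $2\le p<\infty$, there is an $\eta>0$ such that the stationary distribution of every $\eta$-fast recursion has a density in $L^p(\mathcal X)$. In particular, it has an $L^p$ density with respect to the Lebesgue measure on the symmetric matrices.

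More regularity is available when the filter has different time constants. Write the real parts of the eigenvalues of $\bar H=(1-\gamma_{st})H_0+\gamma_{st}H_1$ as $\pm\chi_i$, with $0\le\chi_1\le\dots\le\chi_n$. For plant (3), these are the decay rates of the Kalman–Bucy filter with noise intensity $R/\gamma_{st}$. Let $\underline\chi_k$ and $\overline\chi_k$ be the sums of the $k$ smallest and the $k$ largest $\chi_i$. When $\chi_1<\chi_n$, define

$$\sigma_\star=\max\left\{\frac14\Big(k-l\,\underline\chi_k/\overline\chi_l\Big)\ :\ 1\le k,l\le n,\ \ \underline\chi_k<\overline\chi_l\right\}.$$

The choice $k=l=1$ shows that $\sigma_\star>0$.

**Theorem 2.** Assume the rank condition and $\chi_1<\chi_n$. For every $0<\sigma<\sigma_\star$, there is an $\eta>0$ such that the stationary distribution of every $\eta$-fast recursion has a density in $\mathcal H^\sigma$. If $\sigma>j+1/2$ for an integer $j\ge0$, the stationary $\mathrm{tr}\,P_k$ has a $j$ times continuously differentiable density.

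Both theorems are proved in the appendix. For sampled plants, their common hypothesis is easy to verify.

**Corollary 1.** Let $n\ge2$. Assume that plant (3) has one output, and that its output spectrum $C(\zeta I-F)^{-1}W(-\zeta I-F^T)^{-1}C^T$ has degree $2n$ as a rational function of $\zeta$. Then the rank condition holds, and $\nu$ has a density for every sufficiently small $\tau$. For any number of outputs, the same is true for all $(F,W,C)$ outside a proper algebraic subset.

**Proof:** Let $\omega$ be the symplectic form, and let $u\circ v$ denote the map $y\mapsto\omega(u,y)v+\omega(v,y)u$. These maps span $\mathfrak g$, and

$$[u\circ u,\,v\circ v]=4\,\omega(u,v)\,u\circ v.$$

With $e=\left[\begin{smallmatrix}0\\ C^T\end{smallmatrix}\right]$, the matrix $H_1-H_0$ is a nonzero multiple of $e\circ e$. The generated algebra thus contains $e_t\circ e_t$ for all $e_t=e^{tH_0}e$.

Up to sign, the spectrum is $\omega(e,(\zeta I-H_0)^{-1}e)$. Its degree is $2n$, so this realization is minimal. Hence the $e_t$ span $\mathbb R^{2n}$, and the analytic function $\omega(e_s,e_t)=\omega(e,e_{t-s})$ is nonzero on a dense set. The algebra contains $e_s\circ e_t$ on this set, and by continuity for all $s,t$. These maps span $\mathfrak g$.

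In general, the rank condition, controllability and observability each fail on an algebraic set. These sets are proper, as shown by the second plant of Section V with zero rows appended to $C$. ♢

The proofs of Theorems 1 and 2 rest on four lemmas. The first reduces the problem to rapidly oscillating functions. For a block length $k_0$ and $i,j\in\{0,1\}$, put

$$T_{ij}=\mathbf E(T_g\mid\gamma_0=i,\ \gamma_{k_0}=j),\qquad g=M_{\gamma_{k_0}}\cdots M_{\gamma_1}.$$

**Lemma 3.** Let $\mathcal B$ be $L^p(\mathcal X)$ with $2\le p<\infty$, or $\mathcal H^\sigma$ with $\sigma\ge0$. If $\|T_{ij}(I-e^{t\Delta})\|_{\mathcal B}\le1/2$ for some $k_0$, some $t>0$ and all $i,j$, then $\nu$ has a density in $\mathcal B$.

**Proof:** Since $e^{t\Delta}$ maps $L^1$ boundedly into $\mathcal B$, there is a $c$ with $\|T_{ij}f\|_{\mathcal B}\le\frac12\|f\|_{\mathcal B}+c$ for every probability density $f\in\mathcal B$. Let $P_0$ be independent of the channel, with a smooth density $f$ compactly supported in the PDMs. Condition on the channel states at the multiples of $k_0$ and iterate. The densities of the $P_{mk_0}$ then have norm at most $\|f\|_{\mathcal B}+2c$. Lemma 1 and weak compactness give the conclusion. ♢

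On $\mathcal H^\sigma$, the operators $I-e^{t\Delta}$ are self-adjoint contractions tending strongly to zero. Therefore,

$$\limsup_{t\to0}\|T(I-e^{t\Delta})\|_{\mathcal H^\sigma}\le\|T\|_{\mathrm{ess},\sigma},\tag{5}$$

where the right side is the essential norm on $\mathcal H^\sigma$. The next lemma bounds it by a backward and a forward moment.

**Lemma 4.** If $g\in G$ is random with finitely many values, and $b$ is a smooth positive cocycle, then

$$\|\mathbf ET_g\|_{\mathrm{ess},\sigma}^2\le\sup_z\mathbf E\frac{J(g^{-1},x)}{a(g^{-1},z)^{2\sigma}\,b(g^{-1},z)}\ \cdot\ \sup_z\mathbf E\frac1{b(g,z)}.$$

**Proof:** By Lemma 2, $\Lambda^\sigma T_g\Lambda^{-\sigma}=X_gY_g$ modulo compact operators, where

$$X_g=U_g\mathrm{Op}(J^{-1/2}a^\sigma b^{1/2}),\qquad Y_g=\mathrm{Op}(b^{-1/2}),$$

and all cocycles are evaluated at $g$. The Cauchy–Schwarz inequality

$$\|\mathbf EX_gY_g\|^2\le\|\mathbf EX_gX_g^*\|\,\|\mathbf EY_g^*Y_g\|$$

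holds in every $C^*$-algebra, and thus for essential norms. Evaluate both factors by Lemma 2, using $c(g,g^{-1}z)=1/c(g^{-1},z)$ for each cocycle $c$. ♢

Call $D+1$ consecutive steps a *cell*, and $\lceil\tau^{-1/2}\rceil$ consecutive cells a *segment*. The *boundary states* are the channel states just before each cell and at its last step. Given these states, the cells are independent.

Let $s=I+O(\tau^{1/2})$ be the product of the matrices $M_{\gamma_k}$ over a segment. For $K\ge1$, let $u$ be an independent random element of $G$ within distance $\tau^K$ of $I$, whose density is a rescaled fixed smooth bump in exponential coordinates. Put $\tilde s=su$.

**Lemma 5.** Assume the rank condition. There is a $\kappa$, depending only on $n$, with the following property. For every $K$, if $\eta$ is small enough, then given the boundary states, $\tilde s$ and $\tilde s^{-1}$ have densities on $G$ with $C^1$ norm at most $1/\varepsilon$, where $\varepsilon=\tau^\kappa$.

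The essential point is that $\kappa$ does not depend on $K$. The last lemma concerns a randomly rotated quadratic form.

**Lemma 6.** Let $\xi$ be a symmetric $n\times n$ matrix with $|\xi|=1$, and let $O$ be uniform on $O(n)$. Let $B$ be an $n\times n$ matrix with singular values $b_1\ge\dots\ge b_n>0$. For $1\le k\le n$ and $0\le t<k/2$,

$$\mathbf E\,|BO\xi O^TB^T|^{-t}\le c(n,k,t)\,(b_1\cdots b_k)^{-2t/k}.$$

Lemmas 5 and 6 are proved in the appendix.

## IV. Approximation of the Stationary Distribution by Delta Functions

Some restriction on the sampling period is necessary. This follows from the standard comparison of entropy with volume contraction. Let $\mathsf h\le\ln2$ be the entropy rate of the channel.

**Theorem 3.** Consider the Kalman filter, with $A_0=A_1=A$ and $Q_0=Q_1$. If

$$\mathsf h<(n+1)\sum_{i=1}^n\big|\ln|\lambda_i(A)|\big|,$$

then $\nu$ is singular. For plant (3), this applies whenever the sampled plant is observable and $\tau(n+1)\sum_i|\mathrm{Re}\,\lambda_i(F)|>\mathsf h$.

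The proof is in the appendix. To measure the cost of a delta function approximation, fix $q\in(0,1)$. Let $N(r)$ be the least number of PDMs such that the stationary $P_k$ lies within $\delta$-distance $r$ of one of them with probability at least $q$.

**Corollary 2.** For a recursion covered by Theorem 1, any $N$ Riemannian balls of radius $r$ have total probability at most $c\,(Nr^d)^{1-1/p}$, with $c$ depending on the recursion and the channel. Moreover, $N(r)$ is of exact order $r^{-d}$ as $r\to0$. Under the conditions of Theorem 3, $N(r)=o(r^{-d})$.

**Proof:** The length element in (4) is at most $|P^{-1/2}\,dP\,P^{-1/2}|$. A $\delta$-ball of radius $r$ therefore has volume $O(r^d)$ in $\mathcal X$, uniformly in its center. Hölder's inequality gives the first bound, and hence the lower bound on $N(r)$.

A compact set of PDMs with probability at least $q$ is covered by $O(r^{-d})$ balls. If $\nu$ is singular, this set can be chosen to have volume zero. The volume of its $r$-neighborhood then tends to zero, so $o(r^{-d})$ balls suffice. ♢

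Thus, in the regime of Theorem 1, no placement of delta functions is better than a uniform grid by more than a constant factor as $r\to 0$. The scalar $\delta(P_k,P^\star)$ studied in [1], where $P^\star$ is the steady covariance without losses, also has a density in this regime. The reason is that $\delta(\cdot,P^\star)$ has a nonzero gradient away from $P^\star$.

## V. Two Examples

The constant velocity tracking model has

$$F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad W=\mathrm{diag}\{0,1\},\qquad C=[1\ \ 0].$$

Its output spectrum is $\zeta^{-4}$. By Corollary 1, the position variance, velocity variance and cross covariance have a joint density on $\mathbb R^3$ for every channel and all sufficiently small $\tau$. Here $\chi_1=\chi_2$, so Theorem 1 applies although Theorem 2 does not.

Next, take

$$F=-\mathrm{diag}\{1,2,\dots,2^{n-1}\},\qquad W=I,\qquad C=[1\ \cdots\ 1].$$

The spectrum $\sum_{i=0}^{n-1}(4^i-\zeta^2)^{-1}$ has degree $2n$. For large $R$, $\chi_i$ is close to $2^{i-1}$, so $\underline\chi_{n-1}<\overline\chi_1$ and $\sigma_\star>(n-2)/4$. If $n\ge4j+4$, then $\mathrm{tr}\,P_k$ has a $C^j$ density for all sufficiently small $\tau$. For the same plant and channel, $\nu$ is singular once $\tau>\ln2/[(n+1)(2^n-1)]$.

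## VI. Concluding Remarks

For plants of order at least two that satisfy the rank condition, the stationary covariance under Markov packet losses has a density at every sufficiently short sampling period. For the Kalman filter of such a plant with a pole off the imaginary axis, it is singular at all long periods that preserve observability. The type of the distribution therefore changes with the sampling rate.

The proofs do not give a practical value of $\eta$, and intermediate periods are not decided. Scalar plants are not covered by Theorems 1 and 2, because the argument uses the distortion of directions in a space of dimension at least two.

## Appendix: Proof of Some Technical Results

In the proofs of Lemma 5 and Theorems 1 and 2, $o(1)$ refers to $\eta\to0$, uniformly over recursions satisfying (2). The number $\eta$ is chosen after all exponents have been fixed.

**Proof of Lemma 5:** For a binary word $\omega$ of length $D$, let $M_\omega$ be the corresponding product. Let $\mathcal S$ be the set of all $M_\omega^{-1}M_{\omega'}$, which is closed under inversion. Put $\kappa_0=10D(D^2+2)$.

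*Step 1: approximation by short products.* The claim is that, for any fixed $K'>\kappa_0$ and small $\eta$, every $h\in G$ with $|h-I|\le\tau^{\kappa_0}$ can be written as

$$h=h_1\cdots h_m\,h',\qquad h_i\in\mathcal S,\quad m\le\tau^{-1/5},\quad |h'-I|\le\tau^{K'}.\tag{a.1}$$

Put $N_j=(-\mathrm{ad}\,H_0)^j(H_1-H_0)$ for $0\le j<D$. By the Cayley–Hamilton theorem, the algebra generated by the $N_j$ is invariant under $\mathrm{ad}\,H_0$. It is also invariant under $\mathrm{ad}\,N_0$. By the rank condition it is a nonzero ideal, and it equals $\mathfrak g$ because $\mathfrak g$ is simple.

The identity $ghg^{-1}h^{-1}-I=[g-I,h-I]g^{-1}h^{-1}$ gives the following rule. If $g=I+r(Y+o(1))$ and $h=I+r'(Y'+o(1))$ with $r,r'=o(1)$, then

$$ghg^{-1}h^{-1}=I+rr'\big([Y,Y']+o(1)\big).\tag{a.2}$$

Define $c_0=M_0^{-1}M_1$ and $c_{j+1}=M_0^{-1}c_jM_0c_j^{-1}$. Then $c_j=I+\tau^{j+1}(N_j+o(1))$. Since $M_0^{-i}c_0M_0^i\in\mathcal S$ for $0\le i<D$, each $c_j$ with $j<D$ is a product of $2^j$ elements of $\mathcal S$.

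Consider a nested bracket $Y$ of $N_{j_1},\dots,N_{j_q}$, and call $\ell=\sum_i(j_i+1)$ its weight. Form the same nested group commutator of the powers $c_{j_i}^{k_i}$, where $1\le k_i\le\tau^{-1/10}$. It has length $O(\tau^{-1/10})$ in $\mathcal S$, and by (a.2) it equals

$$I+k_1\cdots k_q\,\tau^\ell\,(Y+o(1)).\tag{a.3}$$

Fix a scale $r=\tau^\theta$ with $\kappa_0\le\theta\le K'$. Since $\mathfrak g$ has trivial center, every nonzero nested bracket extends to a longer nonzero one. There is thus a nonzero one with weight in $[\theta+1,\theta+1+D]$. Together with its further brackets with at most $D-1$ of the $N_j$, it spans a nonzero ideal. Hence $\mathfrak g$ has a basis $Y_1,\dots,Y_D$ of nested brackets with weights in $[\theta+1,\theta+1+D^2]$. Only finitely many bases occur as $\theta$ varies.

For each member of this basis, $q\ge\theta/D$, and so

$$\ell\ge\theta+1,\qquad \ell-q/10\le\theta-1.$$

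Fix a small $\vartheta>0$. Taking the $k_i$ to be powers of two, the coefficient in (a.3) can then be placed in $[\vartheta r,2\vartheta r]$.

Any $h$ with $|h-I|\le r$ equals $I+\sum_i z_iY_i+O(r^2)$ with $|z_i|\lesssim r$. Round each $z_i$ to an integer multiple of the coefficient obtained for $Y_i$. A product $w$ of bounded powers of the elements (a.3) then satisfies $|w^{-1}h-I|\le r/2$, provided that $\vartheta$ and then $\eta$ are small. Repeating this $O(\ln(1/\tau))$ times proves (a.1).

*Step 2: decay of derivatives.* Write $(h*f)(y)=f(h^{-1}y)$. Let $f_0$ be the density of $u$, and $f_j$ the density after left multiplication by the first $j$ cells. Let $\partial$ be a product of at most $D+1$ members of a fixed basis of left invariant vector fields. Put

$$F_j=\partial f_j,\qquad e_j=\max_{h\in\mathcal S}\|h*F_j-F_j\|_2.$$

Given the boundary states, the product over a cell is $M_iM_\omega$ with $i$ fixed. Every $\omega$ has probability at least some $c>0$ depending only on $n,\alpha,\beta$. Left translations are unitary and commute with $\partial$, so

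$$\|F_{j+1}\|_2^2=\|F_j\|_2^2-\tfrac12\mathbf E\|M_\omega*F_j-M_{\omega'}*F_j\|_2^2\le\|F_j\|_2^2-\tfrac12c^2e_j^2,\tag{a.4}$$

where $\omega'$ is an independent copy of $\omega$.

Within a segment, $F_j$ is an average of translates of $F_0$ by elements near $I$. Also $\|F_0\|_{C^1}\lesssim\tau^{-K(2D+2)}$. For sufficiently large $K'$, it follows that $\|h'*F_j-F_j\|_2\le1$ whenever $|h'-I|\le\tau^{K'}$. By (a.1),

$$\|h*F_j-F_j\|_2\le\tau^{-1/5}e_j+1\qquad\text{for }|h-I|\le\tau^{\kappa_0}.$$

Average over $h$ with a rescaled bump $\psi$ of radius $\tau^{\kappa_0}$. The function $\psi*f_j$ is an average of right translates of $\psi$ by elements near $I$. Thus

$$\|\psi*F_j\|_2=\|\partial(\psi*f_j)\|_2\lesssim\tau^{-\kappa_0(2D+1)}.$$

It follows that $\|F_j\|_2\le\tau^{-1/5}e_j+B$, with $B\lesssim\tau^{-\kappa_0(2D+1)}$.

As long as $\|F_j\|_2\ge2B$, (a.4) reduces $\|F_j\|_2^2$ by the factor $1-c^2\tau^{2/5}/8$ per cell. The initial norm is polynomial in $1/\tau$, the norms never increase, and there are $\lceil\tau^{-1/2}\rceil$ cells. So the final norm is at most $2B$ for small $\eta$.

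The Sobolev embedding in dimension $D$ gives the lemma with $\kappa=\kappa_0(2D+1)+1$. Inversion changes the $C^1$ norm only by a bounded factor. ♢

**Proof of Lemma 6:** Let $V_i$ be the span of the first $i$ right singular vectors of $B$. If $|BO\xi O^TB^T|\le r$, then $|v^T\xi v|\le r|v|^2/b_i^2$ for all $v\in O^TV_i$.

The flag $(O^TV_i)$ has the law of the flag spanned by independent standard Gaussian vectors $v_1,\dots,v_n$. This flag is independent of their lengths. Therefore

$$\Pr\big(|BO\xi O^TB^T|\le r\big)\,\Pr\big(\max_i|v_i|\le1\big)\le\prod_{i=1}^k\Pr\big(|v_i^T\xi v_i|\le r/b_i^2\big).$$

The matrix $\xi$ has an eigenvalue of modulus at least $n^{-1/2}$. Conditioning on the other Gaussian coordinates shows that the $i$-th factor is $O(r^{1/2}/b_i)$. Integrating the resulting bound $O(r^{k/2}/(b_1\cdots b_k))$ proves the lemma. ♢

Lemmas 5 and 6 are combined as follows. Let $h$ be $\tilde s$ or $\tilde s^{-1}$. Its law is at most $\varepsilon^{-1}$ times the Haar measure on a fixed compact set invariant under left multiplication by $\mathcal K$. The group $\mathcal K$ is transitive on $\mathcal X$, and the stabilizer of $x$ acts on $x$ as its full orthogonal group. Hence, for continuous $\Psi\ge0$ on $\mathcal Z$,

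$$\sup_z\mathbf E\,\Psi(hz)\lesssim\varepsilon^{-1}\int_{\mathcal X}\sup_{|\xi|=1}\mathbf E_O\Psi(x,O\xi O^T)\,dx,\tag{a.5}$$

where $O$ is uniform on the orthogonal group of $x$.

**Proof of Theorem 1:** Take $K=\kappa(D+8+p)$ and a block of $L=\lceil\varepsilon^{-D-4}\rceil$ segments. Condition on all boundary states. The block product is $g=s_L\cdots s_1$, with independent factors. Define

$$I_0=\sup_x\mathbf EJ(g^{-1},x),\qquad I_1=\sup_z\mathbf E\frac{J(g^{-1},x)}{\bar a(g^{-1},z)^{1/4}},\qquad I_2=\sup_z\mathbf E\,\bar a(g,z)^{-1/4}.$$

These quantities are first estimated with independent smoothed factors $\tilde s_i$.

*Step 1: distortion of directions.* Let $\mathcal E_x$ be the $L^2$ space of the unit sphere of $x$, with normalized measure. The formula

$$(V(g,x)f)(v)=|\bar g_xv|^{-n/2}f(gv/|gv|)$$

defines a unitary map $\mathcal E_{gx}\to\mathcal E_x$, and $V(gh,x)=V(h,x)V(g,hx)$. Put $\Xi(g,x)=\langle V(g,x)1,1\rangle$. Then

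$$\|\bar g_x\|^{-n/2}\le\Xi(g,x)\le1,\qquad \Xi(g^{-1},gx)=\Xi(g,x).\tag{a.6}$$

Fix $x$ and an orthonormal basis of it. For $i\ne j$, let $E_{ij}$ be the matrix unit. Let $h_{ij}(r)\in G$ preserve $x$ and $x^\perp$, and act on $x$ as $I+rE_{ij}$.

No probability measure on the sphere is invariant under all $I+E_{ij}$. Indeed, iteration shows that a measure invariant under $I+E_{ij}$ is carried by $\{v_j=0\}$. Since $n\ge2$, this would hold for every $j$.

There is therefore a $c>0$, depending only on $n$, such that

$$\max_{i\ne j}\|V(h_{ij}(1),x)f-f\|\ge c\|f\|\qquad\text{for all }f\in\mathcal E_x.$$

Otherwise, the measures $|f|^2dv$ of almost invariant unit vectors would have an invariant weak limit.

If $1/r$ is an integer, then $h_{ij}(r)^{1/r}=h_{ij}(1)$, so the same inequality holds for $h_{ij}(r)$ with $cr$ in place of $c$. Let $h$ be uniform on the set consisting of $I$ and the $h_{ij}(r)$. The variance identity used in (a.4) gives

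$$\|\mathbf EV(h,x)\|\le1-c'r^2.$$

The density of $\tilde s_i$ has mass one in a fixed compact set and $C^1$ norm at most $1/\varepsilon$. It is therefore bounded below by a positive constant on some ball of radius comparable to $\varepsilon$. Let $g'$ be uniform on the concentric ball of half that radius, independent of $h$. Take $r$ comparable to $\varepsilon$ and small enough that $g'h$ stays in the larger ball. The law of $\tilde s_i$ then dominates $c''\varepsilon^D$ times the law of $g'h$, uniformly in $x$.

For any bounded measurable family $f_y\in\mathcal E_y$, the relation $hx=x$ gives

$$V(g'h,x)f_{g'hx}=V(h,x)V(g',x)f_{g'x}.$$

Averaging first over $h$ on the dominated part of the law, one obtains for small $\eta$

$$\sup_x\|\mathbf EV(\tilde s_i,x)f_{\tilde s_ix}\|\le(1-\varepsilon^{D+3})\sup_y\|f_y\|.$$

Iterating from $f_y=1$ shows that every product $w$ of $m$ consecutive smoothed factors satisfies

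$$\sup_x\mathbf E\,\Xi(w,x)\le(1-\varepsilon^{D+3})^m.\tag{a.7}$$

*Step 2: the smoothed moments.* Lemma 6 with $k=1$ and (a.6) give

$$\mathbf E_O\,\bar a\big(w,(x,O\xi O^T)\big)^{-1/4}\lesssim\|\bar w_x\|^{-1/2}\le\Xi(w,x)^{1/n}.$$

By a change of variables and (a.6),

$$\int J(w^{-1},y)\,dy=1,\qquad\int J(w^{-1},y)\,\Xi(w^{-1},y)^{1/n}dy=\int\Xi(w,x)^{1/n}dx.$$

Let $\tilde I_0,\tilde I_1,\tilde I_2$ be the three quantities for any $m+1$ consecutive smoothed factors. Separate the factor that acts first, whose own cocycle is bounded, and apply (a.5) to it. Jensen's inequality and (a.7) yield

$$\tilde I_0\lesssim\varepsilon^{-1},\qquad \tilde I_1,\ \tilde I_2\lesssim\varepsilon^{-1}(1-\varepsilon^{D+3})^{m/n}.\tag{a.8}$$

The constants do not depend on $m$.

*Step 3: removal of the smoothing.* Each of $I_0,I_1,I_2$ has the form $\|\mathcal L_1\cdots\mathcal L_L1\|_\infty$, where

$$\mathcal L_i\phi(z)=\mathbf E\,b(h_i,z)\phi(h_iz).$$

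Here $b$ is a fixed smooth positive cocycle, and the $h_i$ are the $s_i$, or their inverses in reverse order. Define $\tilde{\mathcal L}_i$ in the same way with the smoothed factors $\tilde h_i$, whose densities are denoted by $\rho_i$. By positivity and (a.8), all consecutive products of the $\tilde{\mathcal L}_i$ have norm at most some $B$ with $1\le B\lesssim\varepsilon^{-1}$.

The cocycle identity gives

$$b(h,z)\,(\tilde{\mathcal L}_{i+1}\phi)(hz)=\int_G b(y,z)\,\phi(yz)\,\rho_{i+1}(yh^{-1})\,dy.$$

For $h$ near $I$, this is Lipschitz in $h$ with constant $O(\varepsilon^{-1}\|\phi\|_\infty)$. Since $|h_i-\tilde h_i|\lesssim\tau^K$,

$$\|(\mathcal L_i-\tilde{\mathcal L}_i)\tilde{\mathcal L}_{i+1}\|\lesssim\tau^K\varepsilon^{-1},\qquad\|(\mathcal L_i-\tilde{\mathcal L}_i)1\|_\infty\lesssim\tau^K.$$

Now use the identity

$$\mathcal L_1\cdots\mathcal L_j1-\tilde{\mathcal L}_1\cdots\tilde{\mathcal L}_j1=\sum_{i=1}^j\mathcal L_1\cdots\mathcal L_{i-1}(\mathcal L_i-\tilde{\mathcal L}_i)\tilde{\mathcal L}_{i+1}\cdots\tilde{\mathcal L}_j1.$$

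If $\|\mathcal L_1\cdots\mathcal L_i\|\le2B$ for all $i<j\le L$, the right side is $O(L\tau^K\varepsilon^{-3})=O(\varepsilon^{p+1})$. A positive operator attains its norm at the constant function, so the bound $2B$ also holds for $i=j$. By induction, the error estimate holds at $j=L$.

With $m=L-1$, the second bound in (a.8) is smaller than every fixed power of $\varepsilon$. Hence, for small $\eta$,

$$I_0\lesssim\varepsilon^{-1},\qquad I_1,\ I_2\le\varepsilon^p.$$

*Step 4: conclusion.* Lemma 4 with $\sigma=0$ and $b=\bar a^{1/4}$ gives $\|\mathbf ET_g\|_{\mathrm{ess},0}\le\varepsilon^p$. The norm of $\mathbf ET_g$ on $L^\infty$ is $I_0$. Both bounds pass to the $T_{ij}$, which are convex combinations of these conditional operators.

By (5), for small $t$ the operator $T_{ij}(I-e^{t\Delta})$ has norm at most $2\varepsilon^p$ on $L^2$. Its norm on $L^\infty$ is $O(\varepsilon^{-1})$. The Riesz–Thorin theorem bounds its norm on $L^p$ by $O(\varepsilon)$, and Lemma 3 applies. The statement for Lebesgue measure follows because the weight in (4) is bounded. ♢

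**Proof of Theorem 2:** Let $k,l$ attain $\sigma_\star$. Choose $t'$ slightly larger than $l\underline\chi_k/(2\overline\chi_l)$, and put $t=t'+2\sigma$. Then

$$t'<l/2,\qquad t<k/2,\qquad c_\star:=2t'\overline\chi_l/l-2t\underline\chi_k/k>0.$$

Call $\lfloor1/\tau\rfloor$ steps a *unit*. Use a block consisting of one segment, then $m=\lceil(6\kappa/c_\star)\ln(1/\tau)\rceil$ units, and then another segment. Write its product as $g=s_2ws_1$. Let $e^{\pm\mu_i}$, with $0\le\mu_1\le\dots\le\mu_n$, be the singular values of $w$. Define $\underline\mu_j$ and $\overline\mu_j$ as for the $\chi_i$.

*Step 1: the singular values of $w$.* Divide each unit into a large fixed number $q$ of nearly equal pieces. By the large deviation bound for a finite Markov chain, the arrival frequency on every piece is within $1/q$ of $\gamma_{st}$, except on an event of probability $O(me^{-c/\tau})$. Conditioning on the two end states of the block changes this bound by a constant factor. Outside this event, each unit product is $e^{\bar H}+O(1/q)+o(1)$.

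The following elementary fact is used. If an invertible matrix has spectral radius $\varrho$ and $\vartheta>0$, then products of $m$ matrices sufficiently close to it have norm between constant multiples of $(\varrho e^{-\vartheta})^m$ and $(\varrho e^{\vartheta})^m$. To see this, split the space into the spectral subspace of modulus $\varrho$ and its spectral complement. Choose norms in which the matrix is almost $\varrho$ times an isometry on the first, and has norm below $\varrho$ on the second. The cone where the first component dominates is then invariant under all nearby matrices.

Apply this fact to the exterior powers of $e^{\bar H}$. For large $q$ and small $\eta$, each $\overline\mu_j/m$ is as close to $\overline\chi_j$ as desired. Since $\underline\mu_k=\overline\mu_n-\overline\mu_{n-k}$, outside the exceptional event

$$2t'\overline\mu_l/l-2t\underline\mu_k/k\ge c_\star m/2.\tag{a.9}$$

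*Step 2: the two moments.* Condition on the channel states in the units and on the boundary states. Put

$$\Psi_1(z)=J(w^{-1},x)\,a(w^{-1},z)^{-t},\qquad\Psi_2(z)=a(w,z)^{-t'}.$$

With $b=a^{t'}$, the two expectations in Lemma 4 are at most constant multiples of $\mathbf E\Psi_1(s_2^{-1}z)$ and $\mathbf E\Psi_2(s_1z)$.

The matrix $w$ is a product of $m$ elements of a fixed compact set. By the chain rule, $\ln\Psi_1$ and $\ln\Psi_2$ have Lipschitz constants at most $\tau^{-K_1}$ for some fixed $K_1$. Take $K=K_1+1$ in Lemma 5. Replacing $s_i$ by $\tilde s_i$ then changes these expectations by at most a factor of two, so (a.5) can be used.

By interlacing, the $i$-th largest singular value of $w^{-1}|_x$ is at least $e^{-\mu_i}$. Lemma 6 and $\int J(w^{-1},x)\,dx=1$ give

$$\sup_z\mathbf E\Psi_1(s_2^{-1}z)\lesssim\varepsilon^{-1}e^{2t\underline\mu_k/k}.$$

For $\Psi_2$, the integral in (a.5) is unchanged when $w$ is multiplied on either side by elements of $\mathcal K$. So it may be assumed that $w=\mathrm{diag}\{E^{-1},E\}$ with $E=\mathrm{diag}\{e^{\mu_i}\}$. In the coordinate $P$,

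$$\big|\det(w|_x)\big|\ge e^{\overline\mu_n}\det(I+P^2)^{-1/2}.$$

The singular values of $w|_x$ are bounded by the $n$ largest ones of $w$. The product of its $l$ largest singular values is therefore at least $e^{\overline\mu_l}\det(I+P^2)^{-1/2}$. With $\theta=2t'/l<1$, Lemma 6 and (4) give

$$\sup_z\mathbf E\Psi_2(s_1z)\lesssim\varepsilon^{-1}e^{-2t'\overline\mu_l/l}\int\det(I+P^2)^{(\theta-n-1)/2}\,dP.$$

Pass to the eigenvalues $p_i$ of $P$, and use $|p_i-p_j|^2\le(1+p_i^2)(1+p_j^2)$. The last integral is then at most a constant times $\big(\int(1+y^2)^{\theta/2-1}dy\big)^n$, which is finite.

*Step 3: conclusion.* When (a.9) holds, the squared essential norm of the conditional operator on $\mathcal H^\sigma$ is $O(\varepsilon^{-2}e^{-c_\star m/2})=O(\varepsilon)$. Every $T_g$ has norm $e^{O(m)}$ on $\mathcal H^\sigma$, so the exceptional event contributes $o(1)$. Hence $\|T_{ij}\|_{\mathrm{ess},\sigma}=o(1)$, and (5) and Lemma 3 give a density in $\mathcal H^\sigma$.

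The Lebesgue density is supported in the positive semidefinite cone, on which the sublevel sets of the trace are compact. Integrating over the hyperplanes of constant trace thus gives a density that is locally of Sobolev order $\sigma$ on $\mathbb R$. It is $C^j$ when $\sigma>j+1/2$. ♢

**Proof of Theorem 3:** Fix a loss pattern of length $k$, and let $P_j^-=AP_{j-1}A^T+Q_0$. The derivative of $P_0\mapsto P_k$ is $X\mapsto\Phi X\Phi^T$, where $\Phi$ is the ordered product of the matrices $(I+\gamma_jP_j^-S)^{-1}A$. Its Jacobian is $|\det\Phi|^{n+1}$.

By the innovations factorization, $\prod_j\det(I+\gamma_jP_j^-S)$ is the determinant of the joint covariance of the received measurements, normalized to unit measurement noise. Removing the process noise decreases this covariance. Therefore

$$|\det\Phi|\le\frac{|\det A|^k}{\det(I+P_0\Gamma)},\qquad\Gamma=\sum_{j=1}^k\gamma_j(A^j)^TSA^j.$$

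With probability tending to one, the pattern contains $n$ consecutive arrivals starting at some $j\ge k-\sqrt k$. Observability then gives $\Gamma\ge c\,(A^j)^TA^j$. For $P_0$ in a compact set $\mathcal C$ of PDMs, Weyl's inequality between singular values and eigenvalues gives

$$\det(I+P_0\Gamma)\ge c'\prod_{|\lambda_i|>1}|\lambda_i|^{2j}.$$

So the image of $\mathcal C$ under such a pattern has volume at most

$$\exp\Big(-k(n+1)\sum_i\big|\ln|\lambda_i|\big|+o(k)\Big).$$

By the asymptotic equipartition property, $e^{k\mathsf h+o(k)}$ of these patterns have total probability tending to one. Under the hypothesis, the union of the corresponding images has volume tending to zero. By stationarity, its $\nu$-measure is at least $\nu(\mathcal C)-o(1)$. Since $\nu(\mathcal C)$ can be arbitrarily close to one, $\nu$ is singular. ♢

## References

[1] T. Zhou, "Asymptotic behavior of the pseudo-covariance matrix of a robust state estimator with intermittent measurements," arXiv:1401.4023.

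[2] T. Zhou, "Robust recursive state estimation with random measurements droppings," arXiv:1401.4020.

[3] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[4] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[5] A. Censi, "Kalman filtering with intermittent observations: convergence for semi-Markov chains and an intrinsic performance measure," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[6] A. Censi, "On the performance of Kalman filtering with intermittent observations: a geometric approach with fractals," *Proc. American Control Conference*, 2009.

[7] S. Kar, B. Sinopoli and J. M. F. Moura, "Kalman filtering with intermittent observations: weak convergence to a stationary distribution," *IEEE Trans. Automat. Control*, vol. 57, 2012.

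[8] Y. Mo and B. Sinopoli, "Kalman filtering with intermittent observations: tail distribution and critical value," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[9] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

[10] B. Bárány, M. Pollicott and K. Simon, "Stationary measures for projective transformations: the Blackwell and Furstenberg measures," *J. Stat. Phys.*, vol. 148, 2012.

[11] J. Bourgain, "Finitely supported measures on $SL_2(\mathbb R)$ which are absolutely continuous at infinity," in *Geometric Aspects of Functional Analysis*, Springer, 2012.

[12] R. Boutonnet, A. Ioana and A. Salehi Golsefidy, "Local spectral gap in simple Lie groups and applications," *Invent. Math.*, vol. 208, 2017.

[13] Y. Benoist and J.-F. Quint, "On the regularity of stationary measures," *Israel J. Math.*, vol. 226, 2018.

[14] C. Kogler, "Local limit theorem for random walks on symmetric spaces," arXiv:2211.11128.

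[15] "Absolute continuity of Furstenberg measures and barycentric subdivision," arXiv:2612.37168.

[16] A. Avila, S. Gouëzel and M. Tsujii, "Smoothness of solenoidal attractors," *Discrete Contin. Dyn. Syst.*, vol. 15, 2006.

[17] J. DeWitt and D. Dolgopyat, "Conservative coexpanding on average diffeomorphisms," preprint, 2025.

[18] A. Brown, H. Lee, D. Obata and Y. Ruan, "Absolute continuity of stationary measures," preprint, 2024.

[19] A. Brown, A. Eskin, S. Filip and F. Rodriguez Hertz, "Absolute continuity of invariant measures for random diffeomorphisms," arXiv:2610.22654.

[20] C. M. Dawson and M. A. Nielsen, "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, vol. 6, 2006.

[21] P. P. Varjú, "Random walks in compact groups," *Doc. Math.*, vol. 18, 2013.

[22] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[23] R. T. Seeley, "Integro-differential operators on vector bundles," *Trans. Amer. Math. Soc.*, vol. 117, 1965.

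[24] M. A. Shubin, *Pseudodifferential Operators and Spectral Theory*, 2nd ed., Springer, 2001.
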